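# The Optimal Rate of Model-Free Periodic Tracking for Multi-Output Systems with Contractive Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how fast a model-free controller can track a periodic trajectory. The system is a noise-free ultra-local model of order $\nu$ with a known influence matrix. Its unknown term is a fixed function of the last $\nu$ outputs, with Lipschitz constant below one. A randomized control scheme is designed whose tracking error decays exponentially for every realization and is almost surely at most $k^{-(\gamma-o(1))k}$ at time $k$. Here $\gamma=1/(2\nu(\nu+p))$, and $p$ is the number of distinct strings of $\nu$ consecutive desired outputs. No convergence hypothesis is placed on the observer. With two or more outputs, no causal controller can guarantee a larger $\gamma$. For first-order single-output systems the optimal exponent is twice as large, $1/(p+1)$. For single-output systems of higher order it is determined within a factor of two.

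## 1. Introduction

A model-free controller learns the dynamics from the same trajectory that it is trying to regulate. In the ultra-local approach of Fliess and Join [2], the unknown dynamics is collected in a term $\mathcal F_k$, which is estimated and cancelled. Sanyal [1] developed this approach for discrete-time multivariable systems. His main tracking result [1, Theorem 2] asserts exponential tracking, provided that the estimate $\hat{\mathcal F}_k$ reaches $\mathcal F_k$ in finite time. This leaves open what can be guaranteed without that hypothesis, and whether exponential decay is the best possible.

Later work on this scheme gives convergence to a neighborhood of the desired trajectory [3] and local stability under a mismatched influence matrix [4]. For Lipschitz uncertainty, Xie and Guo [5] introduced nearest-neighbor feedback and found the critical constant $3/2+\sqrt2$ for stabilizing scalar first-order systems. Zhang and Guo [6] gave limits at higher order. Liu [7] showed that the first-order critical constant tends to one as the dimension grows. Other results provide asymptotic tracking [8], finite mistake bounds [9], and convergence rates under stochastic noise [10]. None of these works identifies the optimal decay rate of the noise-free tracking error.

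We study this rate for periodic desired trajectories, a known influence matrix, and an unknown term with Lipschitz constant below one. With randomization allowed, the best decay has the form $k^{-(\gamma+o(1))k}$. For $l$ outputs, the bounds on $\gamma$ are as follows.

| System | Achieved (Theorem 1) | Cannot be exceeded (Theorem 2) |
|---|---|---|
| $l\ge2$, any $\nu$ | $\frac1{2\nu(\nu+p)}$ | $\frac1{2\nu(\nu+p)}$ |
| $l=1$, $\nu=1$ | $\frac1{p+1}$ | $\frac1{p+1}$ |
| $l=1$, $\nu\ge2$ | $\frac1{2\nu(\nu+p)}$ | $\frac1{\nu(\nu+p)}$ |

On this class, the hypothesis of [1, Theorem 2] is therefore removed and its conclusion is strengthened. We also show that no observer can guarantee that hypothesis on this class.

The exponent has a simple explanation. Near a random orbit, an affine predictor gains a factor of about $k^{-1/2}$ in accuracy every $\nu$ steps. The accumulated accuracy is lost on the first visit to each of $\nu+p-1$ output strings that lead to, or lie on, the desired trajectory. It must therefore be acquired $\nu+p$ times.

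Several tools are borrowed. Lemma 3 is a variant of Dorronsoro's quantitative differentiation estimate [11], and the median observer is the halving algorithm [12]. Reduction of a dithered signal modulo a cube is used as in lattice coding [13]. The selection of larger slopes is inspired by Preiss [14]. The converse uses curves with square-summable bending angles, familiar from Jones [15], and the standard one-third shift of dyadic grids.

Section 2 states the assumptions, and Section 3 develops the observers. Section 4 gives the control scheme and its rate. Section 5 proves the converse, and Section 6 concludes.

## 2. Nonlinear system assumptions

The ultra-local model of [1] is $y_k^{(\nu)}=\mathcal F_k+\mathcal G_ku_k$. Here $y_k\in\mathbb R^l$, the left side is a forward difference of order $\nu$, and $u_k$ may depend on the outputs up to $y_{k+\nu-1}$. We take $\mathcal G_k$ to be known and of full row rank, and $\mathcal F_k$ to be a function of $y_k,\dots,y_{k+\nu-1}$. Absorbing the known terms into a new input $v_k\in\mathbb R^l$ and shifting the output index gives

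$$y_{k+1}=\mathcal F_k+v_k,\qquad \mathcal F_k=f(x_k),\qquad x_k=(y_{k-\nu+1},\dots,y_k),\qquad k\ge0. \tag{1}$$

We call $x_k$ the regressor. The value $\mathcal F_k$ becomes known at time $k+1$. Outputs carry the Euclidean norm, and $\|x\|$ is the largest norm of the $\nu$ entries of $x$.

**Assumption 1.** The function $f$ is unknown and satisfies $|f(x)-f(x')|\le L\|x-x'\|$ for some $L<1$, which need not be known.

This holds for the forward-difference discretization of any globally Lipschitz, time-invariant drift at a small enough sampling period. By [7], no bound larger than one permits even stabilization in all dimensions.

**Assumption 2.** The desired trajectory $y^d_k$ is known and periodic. It has $p$ distinct regressors.

A set point has $p=1$. Fix a period $P\ge\nu+1$ of $y^d$, not necessarily the least one, and put

$$e_k=y_k-y_k^d,\qquad \bar e_k=\sup_{j\ge k}|e_j|.$$

Our control laws all have the form $v_k=a_{k+1}-\hat{\mathcal F}_k$, where $a_{k+1}$ is called the *aim*. Thus

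$$y_{k+1}-a_{k+1}=\mathcal F_k-\hat{\mathcal F}_k. \tag{2}$$

The letters $C$ and $\lambda$ denote positive constants that depend only on $L,l,\nu,P$ and may change from line to line.

## 3. Estimation of the ultra-local model

### 3.1 Nearest-neighbor observer

The nearest-neighbor observer sets $\hat{\mathcal F}_k=\mathcal F_j$, where $x_j$ is a past regressor closest to $x_k$. For a $P$-periodic sequence $\pi$ and $k\ge P$, define

$$E_k(\pi)=\max_{k-P-\nu<j\le k}|y_j-\pi_j|.$$

**Lemma 1.** *Suppose that from time $k_0\ge P$ on, the aim is $\pi$ and the nearest-neighbor observer is used. Then $E_k(\pi)\le Ce^{-\lambda(k-k_0)}E_{k_0}(\pi)$.*

*Proof.* Put $E=E_{k_0}(\pi)$. Every regressor of $\pi$ is within $E$ of one of $x_{k_0-P},\dots,x_{k_0-1}$. If $x_k$ is within $E/(1-L)$ of the corresponding regressor of $\pi$, then (2) gives

$$|y_{k+1}-\pi_{k+1}|\le L\Big(\frac E{1-L}+E\Big)\le\frac E{1-L}.$$

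By induction, $E_k(\pi)\le E/(1-L)$ for all $k\ge k_0$.

An error larger than $E/2$ requires $x_k$ to be farther than $E/2$ from all earlier regressors. Since $x_k$ lies in one of $P$ balls of radius $E/(1-L)$, this occurs at most $C$ times. Within $(C+1)(P+\nu)$ steps there is therefore a time at which $E_k(\pi)\le E/2$. Repeating the argument from that time proves the claim. ∎

The routine $\mathrm{Settle}(\pi,\tau)$ applies this law for whole periods until $E_k(\pi)\le\tau$. From an initial deviation $E$, it takes at most $C(1+\log^+(E/\tau))$ steps.

### 3.2 Median observer

Let $\mathcal A$ be a finite set of predictors. At a given step, a prediction is *accurate* if each of its components is within a prescribed tolerance of the true value.

The median observer keeps a list, initially equal to $\mathcal A$, and uses the componentwise median of the listed predictions. After the step it removes the inaccurate predictors. If the list becomes empty, it is reset to $\mathcal A$. A *mistake* is a step at which the median is inaccurate.

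**Lemma 2.** *In any stretch of steps during which one fixed member of $\mathcal A$ is always accurate, there are at most $2+2\log_2|\mathcal A|$ mistakes.*

*Proof.* A mistake removes at least half of the list. There is at most one reset during the stretch, because after a reset the accurate member stays listed. ∎

### 3.3 Affine approximation near a random point

Let $A_\rho(z)$ be the average of the Jacobian of $f$ over the cube of side $2\rho$ centered at $z\in\mathbb R^{l\nu}$. Its entries lie in $[-1,1]$.

**Lemma 3.** *Let $W$ be uniform on a cube of side $2s$ in $\mathbb R^{l\nu}$. Let $0<q\le1/2$, let $T\ge1$ be an integer, and put $\rho_t=sq^{\max(t-\nu+1,0)}$. For each $t\ge0$, fix vectors $w_t,w'_t$ of norm at most $M\rho_t$ and an index $t^*\ge0$ with $t-T<t^*\le t$. Then*

$$\sum_{t\ge0}\rho_t^{-2}\,\mathbb E\big|f(W+w_t)-f(W+w'_t)-A_{\rho_{t^*}}(W)(w_t-w'_t)\big|^2\le C_MT,$$

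*where $C_M$ depends only on $M,l,\nu$.*

*Proof.* Subtract from $f$ its value at the center of the cube. Then multiply by a cutoff at scale $s$ that equals one at all points involved. This gives a compactly supported $g$ with $\int|\nabla g|^2\le C_Ms^{l\nu}$, which may replace $f$.

As a function of $W$, the expression inside the norm is obtained from $g$ by the Fourier multiplier

$$e^{\mathrm iw_t\cdot\xi}-e^{\mathrm iw'_t\cdot\xi}-\mathrm i(w_t-w'_t)\cdot\xi\;\chi(\rho_{t^*}\xi),\qquad \chi(\xi)=\prod_j\frac{\sin\xi_j}{\xi_j}.$$

We have $|1-\chi(\xi)|\le C|\xi|$ and $|\chi(\xi)|\le\min(1,C/|\xi|)$. With Taylor's formula, these bound the multiplier by

$$C_M\,\rho_t|\xi|\,\min\{\rho_{t^*}|\xi|,\ 1,\ (\rho_t|\xi|)^{-1}\}.$$

For fixed $\xi$, sum the square of this minimum over $t$. The terms with $\rho_t|\xi|\ge1$ are bounded by a geometric series. The next $T$ terms contribute at most $T$. The remaining terms are again bounded by a geometric series, since $\rho_{t^*}\le\rho_{t-T}$. The sum is thus at most $CT$. Plancherel's theorem and division by the volume of the cube finish the proof. ∎

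## 4. Model-free feedback tracking control

### 4.1 The control scheme

Let $b=1$ if $l=\nu=1$, and let $b=1/2$ otherwise. For the first $P$ steps, apply $v_k=y^d_{k+1}$. The scheme then runs in phases $i=i_0,i_0+1,\dots$, with parameters

$$N=P\lceil e^{\sqrt i}\rceil,\qquad \Lambda=\log N,\qquad \varepsilon=\Lambda^{-4},\qquad q^\nu=N^{-b}\Lambda^{17}. \tag{3}$$

The index $i_0$ is chosen so that $q\le1/2$ and $\varepsilon\le 1$ in every phase.

Let $s=E_k(y^d)$ at the start of a phase. If $s=0$, the law of Lemma 1 is used from then on and keeps the error at zero. Otherwise put $\delta_t=sq^{\max(t,0)}$. Draw a $P$-periodic sequence $Z$ for which $Z_1-y^d_1,\dots,Z_P-y_P^d$ are independent and uniform on $[-s,s]^l$. The phase consists of $\nu+p$ *descents*, each followed by a *transfer*.

**Virtual outputs.** Each descent has its own counter $t$ and generates virtual outputs

$$Y_t=Z_t\quad(t\le0),\qquad Y_t=c_t+\delta_t\zeta_t\quad(1\le t\le N),\qquad \zeta_t\in[-1,1)^l.$$

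The centers $c_t$ are defined during the first descent of the phase by $c_{t+P}=Y_t$. Later descents reuse these centers. Let $X_t$ and $B_t$ be the regressors of the sequences $Y$ and $c$ at index $t$. Let $\pi^t$ be the periodic extension of $Y_{t-P+1},\dots,Y_t$, and let $\Pi$ be the sequence $\pi^N$ of the first descent.

**Descent.** Call $\mathrm{Settle}(Z,\delta_{2P})$, perform the learning steps $t=0,\dots,N-1$, and call $\mathrm{Settle}(\Pi,\delta_N)$. Learning step $t$ is as follows.

1. Compute $\hat{\mathcal F}_k$ by the median observer with tolerance $\varepsilon\delta_{t+1}$, keeping a separate list for each residue of $t$ modulo $P$. The predictors are
$$\tilde{\mathcal F}_t+A(X_t-B_t),$$
where $A$ ranges over the $l\times l\nu$ matrices with entries in $N^{-2}\mathbb Z\cap[-1,1]$.
2. Aim at $c_{t+1}+\delta_{t+1}\zeta'$, where $\zeta'$ is a fresh uniform sample from $[-1,1)^l$.
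3. After observing $y_{k+1}$, define $\zeta_{t+1}\in[-1,1)^l$ by reducing each component of $(y_{k+1}-c_{t+1})/\delta_{t+1}$ modulo $2$.
4. If $y_{k+1}\ne Y_{t+1}$, call $\mathrm{Settle}(\pi^{t+1},\delta_{t+1+2P})$.

The stored value $\tilde{\mathcal F}_t$ approximates $f(B_t)$. For $t\ge P$, it is the value of $\mathcal F$ observed in learning step $t-P$ of the first descent. For $t<P$, it is $\mathcal F_{k_1-P+t}$, where $k_1$ is the time at which the opening Settle of that descent ends. Since Settle uses whole periods, the counter $t$ agrees with physical time modulo $P$.

**Transfer.** Aim at $y^d$ for $2P$ steps, using the nearest-neighbor observer.

**Slope selection, used only if $l=\nu=1$.** Define

$$g_t(z)=\frac{f(z+\delta_t)-f(z-\delta_t)}{2\delta_t}.$$

In the first descent, after the learning step that produces $Y_t$, do the following with probability $\varepsilon$. Draw a second candidate for $Y_t$, uniform on $I_t=[c_t-\delta_t,c_t+\delta_t]$. For each of the two candidates $z$, measure $f(z\pm\delta_{t+P})$ by calling Settle with tolerance $\delta_{t+2P}$, the target being $\pi^t$ with $Y_t$ replaced by that point. This estimates $g_{t+P}(z)$ to within $q^2$. Keep as $Y_t$ the candidate with the larger estimate, and call $\mathrm{Settle}(\pi^t,\delta_{t+2P})$.

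### 4.2 Analysis of one phase

Write $\rho_t=\delta_{t-\nu+1}$, as in Lemma 3.

**Proposition 1.** *The following hold for every realization.*

1. *At learning step $t$, both $|\mathcal F_k-f(X_t)|$ and $|\tilde{\mathcal F}_t-f(B_t)|$ are at most $\delta_{t+2}$.*
2. *Each call of Settle takes at most $C\Lambda$ steps, and $|e_k|\le Cs$ throughout the phase.*
3. *At the end of the phase, $E_k(y^d)\le Csq^N$.*

*Proof.* Summing the increments of the centers gives, in every descent,

$$|c_t-\Pi_t|+|Y_t-\Pi_t|\le C\delta_t\qquad(t\le N). \tag{4}$$

Just before learning step $t$, match the last $P+\nu$ physical outputs with the indices $t-P-\nu<j\le t$. If the output matched with $j$ came after the latest call of Settle, it equals $Y_j$. Otherwise it is within $\delta_{j+2P}$ of some $Y_{j'}$ with $j'\ge j$ and $j'\equiv j\pmod P$. In that case $j'=j$ whenever $j>t-P$. Hence

$$\|x_k-X_t\|\le\delta_{t-\nu+1+2P},\qquad E_k(\Pi)\le C\delta_{t-2P}. \tag{5}$$

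These bounds also hold with $t=N$ after the last learning step. In the first descent $X_{t-P}=B_t$, and $P\ge\nu+1$. Claim 1 follows from (5), and for $\tilde{\mathcal F}_t$ with $t<P$ from the tolerance of the opening Settle.

Every prediction in learning step $t$ is within $C\rho_t$ of $\mathcal F_k$, and so is the median. By (4) and (5), a Settle following this step starts from deviation at most $C\delta_{t-2P}$. Its tolerance is at least $\delta_{t+1+2P}$. It therefore takes at most $C\log(1/q)\le C\Lambda$ steps. This includes the calls made for slope selection and the closing call of a descent.

Every desired regressor is within $s$ of a regressor recorded before the phase. So by (2), a transfer stays within $Cs$ of $y^d$. Each opening Settle thus starts from deviation at most $Cs$ and takes at most $C\Lambda$ steps. Lemma 1 bounds the outputs during all calls, which proves claim 2.

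For claim 3, consider the path that follows $\Pi$ up to index $0$ and $y^d$ afterwards. Let $\bar x_0,\dots,\bar x_{2P-1}$ be its regressors. Call one of these *known* if it is within $C\delta_N$ of a regressor whose value of $f$ has been observed. Each transfer starts within $\delta_N$ of $\bar x_0$, and $\bar x_0$ is known from the preceding Settle.

If the state is within $C\delta_N$ of a known $\bar x_j$, then by (2) the next output is within $C\delta_N$ of the path. So a transfer follows the path at least as far as the first regressor that is not yet known, and makes it known. Apart from $\bar x_0$, the path has at most $\nu-1$ mixed regressors and $p$ desired ones. Transfer number $\nu+p$ therefore follows the whole path. The constant has been enlarged only a bounded number of times, and $2P\ge P+\nu$, so claim 3 follows. ∎

**Proposition 2.** *Given the history before a phase, the expected number of calls of Settle in the phase is at most $CN\Lambda^{-4}$.*

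*Proof.* There are never more than $CN$ calls, so we may assume that $N$ is large.

In a learning step, $\mathcal F_k-\hat{\mathcal F}_k$ is determined before $\zeta'$ is drawn. Translation modulo $2$ preserves the uniform distribution. Therefore

$$\text{the vector }\zeta_{t+1}\text{ defined in step 3 is uniform, given the entire past.} \tag{6}$$

If the median makes no mistake, step 4 calls Settle with probability at most $l\varepsilon$. These calls and those for slope selection contribute at most $CN\varepsilon$ in expectation. It remains to count mistakes.

Divide each descent into blocks of $T=\lceil\Lambda^5\rceil$ learning steps, the last one possibly shorter. Call a block *good* if, for each residue modulo $P$, there is a matrix $A$ with entries in $[-1,1]$ such that

$$|f(X_t)-f(B_t)-A(X_t-B_t)|\le\tfrac12\varepsilon\delta_{t+1} \tag{7}$$

for all $t$ in the block with that residue. Rounding $A$ to the grid and using Proposition 1 adds an error of at most $CN^{-2}\rho_t+2\delta_{t+2}$. For large $N$ this is below $\frac12\varepsilon\delta_{t+1}$. By Lemma 2, a good block has at most $C\Lambda$ mistakes. If $n$ blocks are not good, the number of mistakes is at most

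$$C\Lambda N/T+Tn\le CN\Lambda^{-4}+Tn. \tag{8}$$

*Case $b=1/2$.* There is no slope selection. By (6), the collection of all $\zeta_t$, over all descents, is independent of $Z$. Condition on this collection.

For a fixed residue, the regressor $W$ of $\Pi$ is then uniform on a cube of side $2s$. For $t$ with this residue, $X_t-W$ and $B_t-W$ are deterministic, and by (4) they have norm at most $C\rho_t$. Apply Lemma 3 with $t^*$ the first index of the block containing $t$, taking $w_t=w'_t=0$ for the other residues. Since $\delta_{t+1}\ge q^\nu\rho_t$, Markov's inequality gives

$$T\,\mathbb En\le\frac{CT^2}{\varepsilon^2q^{2\nu}}\le CN\Lambda^{-16}.$$

*Case $l=\nu=1$.* Put $m_t=g_t(c_t)\in[-1,1]$, and let $V_t$ be the mean of $|g_{t+P}-m_t|$ over $I_t$. The function $g_{t+P}$ is the derivative of a moving average of $f$, which differs from $f$ by at most $\delta_{t+P}\le q^2\delta_t$. Hence the mean of $g_{t+P}$ over $I_t$ is within $q^2$ of $m_t$, and

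$$|f(z)-f(z')-m_t(z-z')|\le2\delta_t(V_t+q^2)\qquad(z,z'\in I_t). \tag{9}$$

In the first descent $m_{t+P}=g_{t+P}(Y_t)$. By (6), the candidates for $Y_t$ are conditionally independent and uniform on $I_t$. For independent copies $G,G'$ of a bounded random variable,

$$\mathbb E\max(G,G')=\mathbb EG+\tfrac12\mathbb E|G-G'|\ge\mathbb EG+\tfrac12\mathbb E|G-\mathbb EG|.$$

It follows that

$$\mathbb E(m_{t+P}-m_t)\ge\tfrac\varepsilon2\,\mathbb EV_t-Cq^2.$$

The retained candidate has at most twice the uniform density, so $\mathbb E|m_{t+P}-m_t|\le2\,\mathbb EV_t$. Telescoping and using $Nq^2\le C$, we obtain

$$\sum_{t=1}^N\mathbb E\big(V_t+|m_{t+P}-m_t|\big)\le C/\varepsilon. \tag{10}$$

In every descent $X_0=B_0$, and $X_t,B_t\in I_t$ for $t\ge1$. Suppose that the sum of $V_t+|m_{t+P}-m_t|$ over the indices $t\geq1$ of a block is at most $\varepsilon q/8$. For large $N$, (9) then implies (7), with $A$ the first $m_t$ of each residue in the block. By (10),

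$$T\,\mathbb En\le\frac{CT}{\varepsilon^2q}\le CN\Lambda^{-4}.$$

In both cases, (8) completes the proof. ∎

**Remark 1.** The centers follow the actual outputs, so they could in principle drift toward places where $f$ is far from affine. The reduction modulo $2$ prevents this, because by (6) their law does not depend on $f$ except through slope selection.

### 4.3 Output trajectory tracking

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every initial condition and every realization, the scheme of Section 4.1 satisfies*

$$|e_k|\le Ce^{-\lambda k}\max_{-\nu<j\le P}|e_j|\qquad(k\ge0).$$

*Moreover, almost surely,*

$$\liminf_{k\to\infty}\frac{\log(1/\bar e_k)}{k\log k}\ge\frac b{\nu(\nu+p)},$$

*where $b=1$ if $l=\nu=1$ and $b=1/2$ otherwise.*

*Proof.* Attach the index $i$ to the quantities of phase $i$, and let $D_i$ be its duration. Once some $s_i$ vanishes, the error stays zero. Until then, Proposition 1 and (3) give

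$$D_i\le CN_i\Lambda_i,\qquad \log\frac{s_i}{s_{i+1}}\ge\Big(\frac b\nu-o(1)\Big)N_i\Lambda_i, \tag{11}$$

with a deterministic $o(1)$. Also $|e_k|\le Cs_i$ during phase $i$, and $N_{i+1}/N_i\to1$. Summing (11) gives the exponential estimate.

By Propositions 1 and 2, the nonnegative excess $D_i-(\nu+p)N_i$ has mean at most $CN_i\Lambda_i^{-3}$. Since $\sum_i\Lambda_i^{-3}\le\sum_ii^{-3/2}<\infty$, almost surely $D_i/N_i\to\nu+p$.

Put $S_i=\sum_{j\le i}N_j$. Then

$$N_i=o(S_i),\qquad \log S_i\sim\Lambda_i,\qquad \sum_{j<i}N_j\Lambda_j\sim S_i\Lambda_i.$$

For $k$ in phase $i$, we therefore have $k\sim(\nu+p)S_i$ and $\log(1/s_i)\ge(b/\nu-o(1))S_i\Lambda_i$. This proves the bound for $|e_k|$, and hence for $\bar e_k$. ∎

The exponential estimate alone already follows from Lemma 1. The substance of Theorem 1 is the exponent in its second assertion.

## 5. Optimality of the tracking rate

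Let $b'=1/2$ if $l\ge2$ and $b'=1$ if $l=1$. We construct a random plant that limits every controller. For $l\ge2$, identify the first two output coordinates with $\mathbb C$.

### 5.1 A random plant

All *coefficients* below are independent and uniform on $[-1,1]$.

**Lemma 4.** *For a finite nonempty set $S\subset\mathbb R$, there is a random $4$-Lipschitz function $\Gamma:\mathbb R\to\mathbb C$, real-valued if $l=1$, with the following property. For every $z$ and $0<\Delta\le\min(1,\operatorname{dist}(z,S))$, some coefficient, determined by $z$ and $\Delta$, has no effect on $\Gamma$ at distance $\Delta$ or more from $z$. The value $\Gamma(z)$ is affine in this coefficient, with slope of modulus at least*

$$C^{-1}\Delta\max\{(H\log^2H)^{-b'},\,h^{-2}\},\qquad H=2+\log\frac1\Delta,\quad h=1+\log\frac{\operatorname{dist}(z,S)}\Delta.$$

*Proof.* Fix $o\in\{0,1/3\}$. For an interval $I=o+2^{-j}[m,m+1]$ of generation $j\ge0$, put $r_I=\operatorname{dist}(I,S)/|I|$ and

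$$\beta_I=\frac1{\sqrt{j+2}\,\log(j+2)}+\frac1{1+\log r_I},$$

omitting the second term if $r_I<1$. Along a nested chain of intervals, $r_I$ at least doubles in each generation. So $\sum\beta_I^2$ along any chain is bounded by an absolute constant.

Let $\theta_I=\mathrm i\kappa\beta_I$ if $l\ge2$ and $\theta_I=\kappa\beta_I^2$ if $l=1$, where $\kappa$ is a small absolute constant. Start with the identity function. At generation $j$ the function is affine on each $I$. Keep its values at the endpoints of $I$, and multiply its slope by $1+\xi_I\theta_I$ on the left half and by $1-\xi_I\theta_I$ on the right half, where $\xi_I$ is a coefficient.

In both cases $|1\pm\xi_I\theta_I|=1+O(\kappa\beta_I^2)$. For small $\kappa$, all products of these factors along a chain have modulus in $[1/2,2]$. The functions therefore converge to a $2$-Lipschitz limit $\Gamma_o$. The coefficient $\xi_I$ affects $\Gamma_o$ only inside $I$.

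If $z\in I$ and $z_0$ is the nearer endpoint of $I$, then

$$\Gamma_o(z)-\Gamma_o(z_0)=(1\pm\xi_I\theta_I)\,D\,(z-z_0+r).$$

Here $D$ is the slope on $I$ before subdivision, and $r$ is the contribution of later generations. Neither depends on $\xi_I$. We have $|D|\ge1/2$, and summing over later generations gives $|r|=O(\kappa|I|)$, so $|r|\le|I|/12$ for small $\kappa$. If $|z-z_0|\ge|I|/6$, the slope in $\xi_I$ thus has modulus at least $|\theta_I||I|/24$.

Set $\Gamma=\Gamma_0+\Gamma_{1/3}$, and choose $j$ with $\Delta/4<2^{-j}\le\Delta/2$. The two grids of generation $j$ are at distance $2^{-j}/3$ from each other, so $z$ is at least $2^{-j}/6$ from one of them. The interval $I\ni z$ of that grid satisfies $1\le r_I\le4\operatorname{dist}(z,S)/\Delta$. Its coefficient has the required properties. ∎

Let $\mathcal Y$ be the set of desired output values. We use $\nu+p-1$ *gauges*, which are $1$-Lipschitz functions of strings of consecutive outputs:

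- for each $1\le n<\nu$, the largest distance to $\mathcal Y$ in a string of length $n$;
- for each desired regressor, the distance from a string of length $\nu$ to that regressor.

Define $f$ as a small multiple of the sum of the following independent terms.

- For each entry $y$ of the regressor and each coordinate $\mu\le\min(l,2)$, take $\Gamma(y^\mu)$. Here $S=S^\mu$ is the set of $\mu$-th coordinates of $\mathcal Y$.
- For each gauge $G$ and each position of a string of its length within the regressor, take
$$\sum_{j\ge1}\xi_j\min\{2^{-j},(2^{1-j}-G)_+\}, \tag{12}$$
placed in the first output coordinate.

The function (12) is $1$-Lipschitz in $G$, because its summands vary on nonoverlapping intervals. The multiple can therefore be chosen so that $f$ is always $L$-Lipschitz, for any prescribed $L>0$.

Fix a deterministic causal controller. Suppose that the first coordinates of the initial outputs are distinct and lie outside $S^1$. For $t\ge1-\nu$, define

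$$\Delta_t^\mu=\min\big\{1,\operatorname{dist}\big(y_t^\mu,\ S^\mu\cup\{y_j^\mu:j<t\}\big)\big\},\qquad \Delta_t=\max_{\mu\le\min(l,2)}\Delta_t^\mu,$$

$$d_t=\operatorname{dist}(y_t,\mathcal Y),\qquad H_t=2+\log(1/\Delta_t),\qquad h_t=1+\log(d_t/\Delta_t).$$

Note that $\Delta_t\le d_t\le|e_t|$.

For a gauge and a time interval of its length, the *old value* $R$ is the minimum of $1$ and the values of that gauge on all earlier intervals. The interval is a *record* if it starts at time $1$ or later and the gauge on it is at most $R/4$.

For $t\ge1$, let $\sigma_t$ be a small fixed constant times the largest of the following numbers:

$$\Delta_j(H_j\log^2H_j)^{-b'}\ \text{ and }\ \Delta_jh_j^{-2}\quad(t-\nu\le j<t),\qquad R\ \text{ for each record within }[t-\nu,t-1]. \tag{13}$$

**Lemma 5.** *Given the outputs before time $t$, the law of $y_t$ is a mixture of laws under each of which some coordinate $\mu\le\min(l,2)$ is uniform on an interval of length at least $\sigma_t$. In particular, all $\Delta_t$ are almost surely positive.*

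*Proof.* Assume inductively that the earlier $\Delta_j$ are positive. For each number in (13), there is a coefficient that does not affect $f(x_0),\dots,f(x_{t-2})$ and enters $f(x_{t-1})$ affinely, with slope at least a constant times that number. For the first two kinds, this is Lemma 4. For a record, use the coefficient $\xi_j$ in (12) with $R/4<2^{-j}\le R/2$.

Choose such a coefficient for the largest number, by a fixed rule depending on the history. If a particular coefficient is chosen, changing its value changes neither the history nor the choice. So the event that it is chosen depends only on the other coefficients. Given those, it is still uniform and $v_{t-1}$ is fixed. Thus $y_t$ is uniform on a segment, and one coordinate of this segment has the stated length. ∎

### 5.2 Exceptional scales

An output may land close to earlier outputs by chance. The next lemma shows that this affects few scales.

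Fix a small $\eta>0$ and a horizon $K$. Sets of scales $\delta\in[K^{-6K},1)$ are measured by $d\delta/\delta$. Call $\delta$ *lucky* if $\Delta_t\le\delta\le K^{-\eta}\sigma_t$ for some $1\le t\le K$.

**Lemma 6.** *With probability $1-O(K^{-\eta/2})$, the lucky scales have measure at most $\eta K\log K$, and*

$$\Delta_t\ge K^{-3}\sigma_t\qquad(1\le t\le K). \tag{14}$$

*Proof.* Lemma 5 and a union bound show that (14) fails with probability $O(1/K)$.

Put $M=K^{\eta/2}$. Call $\delta$ *crowded at time $t$* if more than $M$ pairs $(j,\mu)$ with $j<t$ satisfy $\delta/K\le\Delta_j^\mu\le K^3\delta$. Each pair counts for a set of scales of measure at most $4\log K$. So the scales crowded by time $K$ have measure at most $CK\log K/M$.

Suppose that $\delta\le K^{-\eta}\sigma_t$ is not crowded at time $t$. Let $J$ be an interval of length $\min(\sigma_t,K^3\delta)$. Build the $\delta$-neighborhood of $S^\mu\cup\{y_j^\mu:j<t\}$ by starting from $S^\mu$ and adding the outputs in time order.

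- A point with $\Delta_j^\mu<\delta/K$ adds length at most $\delta/K$.
- At most $M$ points have $\delta/K\le\Delta_j^\mu\le K^3\delta$, and each adds at most $2\delta$.
- Points with $\Delta_j^\mu>K^3\delta$ are more than $|J|$ apart, so at most three of them lie within $\delta$ of $J$.

The neighborhood therefore meets $J$ in length at most $CM\delta$. By Lemma 5,

$$\mathbb P(\Delta_t\le\delta\mid\text{past})\le CM(\delta/\sigma_t+K^{-3}).$$

Integrate over $K^{-6K}\le\delta\le K^{-\eta}\sigma_t$, sum over $t$, and add the crowded scales. The expected measure of the lucky scales is then $O(K^{1-\eta/2}\log K)$. Markov's inequality completes the proof. ∎

### 5.3 The converse theorem

**Theorem 2.** *Let $L>0$ and let Assumption 2 hold. Suppose that the first coordinates of the initial outputs are distinct and differ from those of all desired outputs. For every measurable causal controller, deterministic or randomized, there is an $L$-Lipschitz $f$ for which, almost surely,*

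$$\limsup_{k\to\infty}\frac{\log(1/\bar e_k)}{k\log k}\le\frac{b'}{\nu(\nu+p)},$$

*where $b'=1/2$ if $l\ge2$ and $b'=1$ if $l=1$.*

*Proof.* We prove the bound almost surely for the random plant, with the controller's random seed fixed. Fubini's theorem then provides a fixed $f$.

Let $K$ run through the integers $\lceil(1+\eta)^n\rceil$. By the Borel–Cantelli lemma, the conclusions of Lemma 6 hold for all large such $K$. Fix one. The constants $C$ below do not depend on $\eta$.

*Step 1: preliminary bounds.* By (13) and (14), $H_t\le6K\log K$ implies $\Delta_{t+1}\ge K^{-5}\Delta_t$. Induction gives both inequalities up to time $K$. Consequently $\Delta_t\ge K^{-6K}$, and

$$\sigma_{t'}\ge K^{-b'-\eta}\Delta_t\qquad(0\le t<t'\le\min(t+\nu,K)). \tag{15}$$

Since also $\Delta_t\le1$, the total variation of $\log\Delta_t$ on $[0,K]$ is at most $CK\log K$.

From now on, consider only records $[j,j']$ with $j+\nu\le K$, and let $\mathcal R$ be the union of their time intervals. If $t$ belongs to such a record, then

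$$d_t\le R\le C\sigma_{j'+1}\le CK^3\Delta_{j'+1},\qquad 1\le j'+1-t\le\nu.$$

The variation bound gives $\sum_{t\in\mathcal R}h_t\le CK\log K$. By concavity of the logarithm,

$$\sum_{t\in\mathcal R}\log h_t\le CK\log\log K. \tag{16}$$

*Step 2: regular scales.* Let $K'=K-P-2\nu$. Fix $\delta_0>0$ smaller than $\Delta_t$ for all $t\le0$, and smaller than half the distance between any two distinct desired regressors. We may assume that $\bar e_{K'}<\delta_0$, since otherwise the bound (18) below is trivial. Note that $\bar e_{K'}\ge\Delta_K\ge K^{-6K}$.

Remove the following from the interval $(\bar e_{K'},\delta_0)$:

- the lucky scales;
- the intervals $[K^{-2\eta}G,G]$, where $G$ is $1$ or a value taken by a gauge up to time $K$;
- the intervals $[K^{-2\eta}h_t^{-2}\Delta_t,\Delta_t]$ for $t\in\mathcal R$.

By Lemma 6 and (16), the removed measure is at most $C\eta K\log K$ for large $K$. Call the remaining scales *regular*.

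For a regular $\delta$, call a time $t\le K$ *fine* if $\Delta_t\le\delta$ and *coarse* otherwise. Since $\delta$ is not lucky, every fine time $t'$ has $\sigma_{t'}<K^\eta\delta$. Suppose that $t\ge0$ is coarse and that some $t'\in(t,t+\nu]$ is fine. Then

$$t\notin\mathcal R\qquad\text{and}\qquad K^{-b'-2\eta}\Delta_t<\delta<\Delta_t. \tag{17}$$

The inequalities follow from (15). If $t$ were in $\mathcal R$, the second term of (13) would place $\delta$ in a removed interval.

*Step 3: first visits.* For each gauge, take the first interval $[j,j']$ on which it is at most $\delta$. This interval exists and satisfies $1\le j<K'+P$, because $\bar e_{K'}<\delta<\delta_0$. Its old value exceeds $K^{2\eta}\delta$, so it is a record. All its times are fine. By the third term of (13), the times $j'+1,\dots,j+\nu$ are coarse.

These $\nu+p-1$ intervals end at distinct times. Indeed, the first interval for a gauge of length $n<\nu$ ends before that for any longer gauge, because the first $n$ outputs of the longer string already qualify. Also, no regressor is within $\delta$ of two distinct desired regressors. When the intervals are ordered by end time, each therefore begins after the coarse times that follow its predecessor.

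*Step 4: counting.* We define *checkpoints*, which do not depend on $\delta$. The first is $0$. The successor of a checkpoint $t$ is the earliest of:

- the time $t+\nu$;
- the first element of $\mathcal R$ after $t$;
- the times $j+\nu$, for records $[j,t]$ ending at $t$.

Keep the checkpoints up to $K$. Consecutive checkpoints are at most $\nu$ apart, and every element of $\mathcal R$ is a checkpoint.

Any two checkpoints $t<t'$ outside $\mathcal R$ are at least $\nu$ apart. To see this, let $t''\ge t$ be the predecessor of $t'$. Either $t'=t''+\nu$, or $t'=j+\nu$ for a record $[j,t'']$. In the second case $j>t$, because $t\notin\mathcal R$. So at most $K/\nu+1$ checkpoints lie outside $\mathcal R$.

Now fix a regular $\delta$. The first checkpoint is coarse. For each interval of Step 3, its end $j'$ is a fine checkpoint whose successor lies in $[j'+1,j+\nu]$ and is coarse. The last checkpoint exceeds $K-\nu\geq K'$ and is fine. Hence the sequence of checkpoints passes from coarse to fine at least $\nu+p$ times.

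By (17), $\delta$ lies in $(K^{-b'-2\eta}\Delta_t,\Delta_t)$ for at least $\nu+p$ checkpoints $t\notin\mathcal R$. Integrating over the regular scales gives

$$(\nu+p)\Big(\log\frac{\delta_0}{\bar e_{K'}}-C\eta K\log K\Big)\le\Big(\frac K\nu+1\Big)(b'+2\eta)\log K. \tag{18}$$

The sequence $\bar e_k$ is nonincreasing, and successive horizons have ratio tending to $1+\eta$. So the upper limit in the theorem is at most $b'/(\nu(\nu+p))+C\eta$. Letting $\eta\to0$ along a sequence completes the proof. ∎

**Corollary 1.** *Fix $0<L<1$ and let Assumption 2 hold. The largest $\gamma$ for which one controller guarantees $|e_k|\le k^{-(\gamma-o(1))k}$ almost surely, for all $L$-Lipschitz $f$ and all initial conditions, is*

$$\gamma=\frac1{2\nu(\nu+p)}\quad\text{if }l\ge2,\qquad\qquad \gamma=\frac1{p+1}\quad\text{if }l=\nu=1.$$

*Proof.* In these cases $b=b'$, so the bounds of Theorems 1 and 2 coincide. ∎

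For example, set-point regulation of a second-order multi-output system has optimal exponent $1/12$.

**Remark 2.** By Lemma 5, for the random plant $\mathcal F_k$ has no atoms given the past. Hence any causal observer has $\hat{\mathcal F}_k\ne\mathcal F_k$ for all $k$, almost surely. The finite-time hypothesis of [1, Theorem 2] therefore cannot be guaranteed under Assumption 1, however small $L>0$ is.

**Remark 3.** Some restriction on the desired trajectory is necessary even for exponential tracking. Construct the random plant without $S$ and without gauges, keeping only the first term of $\beta_I$. Lemma 5 and the Borel–Cantelli lemma then give $|e_t|\ge t^{-2}\Delta_{t-1}^2/C$ for large $t$, for any desired trajectory. Exponential tracking would thus force $\sum_t\Delta_t<\infty$.

In that case, for large $n$, join each $y_t^1$ with $t>n$ to its nearest predecessor. This covers all first coordinates by finitely many intervals of total length at most $\sum_{t>n}\Delta_t$, so their limit set has measure zero. A sampled sinusoid with irrational frequency ratio in the first coordinate therefore cannot be tracked exponentially over the whole class.

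## 6. Conclusion

For contractive unknown dynamics and periodic desired trajectories, model-free tracking needs no hypothesis on observer convergence. Its optimal rate is $k^{-(\gamma+o(1))k}$, with $\gamma$ determined exactly for all multi-output systems and for first-order single-output systems. The exponent does not depend on the Lipschitz constant.

A factor of two remains open for single-output systems of order at least two. The analysis requires exact measurements and a known influence matrix, and the rate is asymptotic, with no attempt to make the transient practical.
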